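# Optimal rates for locally private strongly convex optimization with few rounds and applications to support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the accuracy of locally differentially private learning depends on the number of rounds of interaction, when the risk is strongly convex and the loss need not be smooth. For every fixed dimension $d\ge2$ and every number $r$ of rounds, we determine the minimax excess risk up to logarithmic factors. With $n$ users and privacy level $\varepsilon\le1$, it is $(n\varepsilon^2)^{-\alpha_r}$. Here $\alpha_r=r/(d-1)$ for $r\le (d-1)/2$, and each further round multiplies $1-\alpha_r$ by $(d-1)/(d+1)$. In particular, no bounded number of rounds attains the rate $1/(n\varepsilon^2)$ of private stochastic gradient descent. The number of rounds needed to attain it up to logarithms is of order $\log\log(n\varepsilon^2)$, and we find the leading constant. The lower bound holds for all fully interactive protocols, already for support vector machines. More generally, we obtain the optimal exponent under a growth condition of any order $\kappa>1$. A single protocol, using one bit per user, attains it for every $\kappa$.

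## 1 Introduction

Local differential privacy (LDP) allows a server to learn from users who do not trust it [6, 13]. Each of $n$ users holds a record drawn from an unknown distribution $P$ and releases only randomized messages. A basic task is to minimize the risk
$$
F(\theta)=\mathbb E_{x\sim P}\,\ell(\theta,x),\qquad \theta\in\mathbb R^d,
$$
of a convex Lipschitz loss $\ell$. At privacy level $\varepsilon\le1$, the effective sample size is $N=n\varepsilon^2$. If $F$ is strongly convex, as it is for support vector machines (SVMs), then stochastic gradient descent with privatized gradients has excess risk $O(1/N)$ in fixed dimension [6, 18]. This method addresses the users one after another, whereas network latency permits only a few rounds.

Smith, Thakurta and Upadhyay [20] asked how much interaction is necessary. They gave a one-round protocol with excess risk $\widetilde O(N^{-1/(d+1)})$, and better one-round protocols are known for very smooth losses and for certain linear models [21, 23]. Lower bounds have followed two lines. The first restricts the algorithm to an oracle. In particular, Duchi, Ruan and Yun [8] proved upper and lower bounds for batched queries to noisy values and gradients, where $O(d\log\log n)$ batches nearly recover the sequential rate. Such lower bounds do not apply to a user who may encode her whole loss function. The second line allows arbitrary messages. Following [4], Dagan and Feldman [3] showed that one round requires exponentially many users in high dimension. They left the case of several rounds open, and noted that fully interactive protocols may call for a different approach. Separations between numbers of rounds are known for pointer chasing [12] and hypothesis selection [10]. For strongly convex problems with nonsmooth losses, we know of no published result that determines the rate for any $r\ge1$ and $d\ge2$.

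In this paper, we solve this problem in every fixed dimension $d\ge 2$. Our contributions are the following.

1. For strongly convex risks, the minimax excess risk with $r$ rounds is, up to logarithmic factors, $N^{-\alpha_r}$ with
$$
\alpha_r=1-\Big(\frac{d-1}{d+1}\Big)^{r-m}\Big(1-\frac m{d-1}\Big),\qquad m=\min\Big\{r,\Big\lfloor\frac{d-1}2\Big\rfloor\Big\}. \tag{1.1}
$$
The lower bound lets every user speak in every round, and it holds for the SVM objective.

2. The number of rounds that is necessary and sufficient for the rate $\widetilde O(1/N)$ is
$$
(1+o(1))\,\frac{\log\log N}{\log\frac{d+1}{d-1}}.
$$
Thus the doubly logarithmic behavior known from batched bandits [17] and batched oracles [8] persists when messages are restricted only by privacy.

3. Both results extend to risks that grow like $\|\theta-\theta^*\|^\kappa$ around the minimizer, for any $\kappa>1$. The protocol uses no knowledge of the growth.

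Some values of (1.1) are listed in Table 1.1.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r\to\infty$ |
|---|---|---|---|---|---|
| $d=2$ | $2/3$ | $8/9$ | $26/27$ | $80/81$ | $1$ |
| $d=3$ | $1/2$ | $3/4$ | $7/8$ | $15/16$ | $1$ |
| $d=4$ | $1/3$ | $3/5$ | $19/25$ | $107/125$ | $1$ |
| $d=5$ | $1/4$ | $1/2$ | $2/3$ | $7/9$ | $1$ |

*Table 1.1: The optimal exponent $\alpha_r$ for strongly convex risks.*

Section 2 describes the model and states the main theorems. Sections 3 and 4 prove the upper and the lower bound. Section 5 treats SVMs, and Section 6 lists some remaining questions.

## 2 Convergence rates for protocols with $r$ rounds

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B^d$ for the closed unit ball. The notation $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $d$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Throughout, $d\ge2$, $0<\varepsilon\le1$ and $N=n\varepsilon^2\ge3$.

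The users hold i.i.d. records with law $P$. In each of $r$ rounds, every user sends a possibly empty message from a countable set. The message may depend on her record, her private coins, public coins, and all messages of earlier rounds. The server then outputs $\widehat\theta$.

Fix the public coins and a possible transcript of the first $t$ rounds. For a given user, let $\Lambda(x)$ be the probability that she produces her part of this transcript when her record is $x$. The protocol is *$\varepsilon$-LDP* if we always have
$$
\Lambda(x)\le e^\varepsilon\Lambda(x')\quad\text{for all records }x,x'. \tag{2.1}
$$
This is the fully interactive model of [11].

We assume that $\ell(\cdot,x)$ is convex and $1$-Lipschitz on $\mathbb B^d$ for every $x$. For $\kappa>1$ and $\lambda>0$, let $\mathcal P(\kappa,\lambda)$ be the set of distributions whose risk has a minimizer $\theta^*\in\mathbb B^d$ with
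$$
F(\theta)-F(\theta^*)\ge\lambda\|\theta-\theta^*\|^\kappa,\qquad\theta\in\mathbb B^d. \tag{2.2}
$$
Strong convexity implies (2.2) with $\kappa=2$. Set
$$
\gamma=\frac1{\kappa-1},\qquad \alpha_\infty=\frac{1+\gamma}2,\qquad q=\frac{d-1}{d+2\kappa-3}.
$$
The rate $N^{-\alpha_\infty}$ is the optimal rate under (2.2) for $N$ sequential noisy gradient queries [19]; see [1] for central privacy. With $m$ as in (1.1), define
$$
\alpha_r=\alpha_\infty-q^{\,r-m}\Big(\alpha_\infty-\frac m{d-1}\Big). \tag{2.3}
$$
For $\kappa=2$ this is (1.1).

**Theorem 2.1.** *For every loss as above and every $r\ge1$, there is an $r$-round $\varepsilon$-LDP protocol, in which each user sends at most one bit, with the following property. For all $\kappa>1$, $\lambda>0$ and $P\in\mathcal P(\kappa,\lambda)$,*
$$
\mathbb E F(\widehat\theta)-F(\theta^*)\le C^r\Big(\frac{\log^3N}N\Big)^{\alpha_r},
$$
*where $C$ depends only on $d,\kappa,\lambda$.*

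The exponent cannot be improved, even for median regression.

**Theorem 2.2.** *Let $\ell(\theta,(\omega,b))=|\langle\omega,\theta\rangle-b|$, where $\|\omega\|=1$ and $|b|\le1$. For every $\kappa>1$ there are $c,\lambda_0>0$, depending only on $d,\kappa$, such that every $r$-round $\varepsilon$-LDP protocol satisfies*
$$
\sup_{P\in\mathcal P(\kappa,\lambda_0)}\big[\mathbb E F(\widehat\theta)-F(\theta^*)\big]\ge c^rN^{-\alpha_r}.
$$

Let $\mathcal R_r$ be the minimax excess risk of $r$-round protocols over $\mathcal P(\kappa,\lambda)$, for the worst loss. Since the dependence on $r$ is explicit in both theorems, we may let $r$ grow with $N$.

**Corollary 2.3.** *Fix $d$, $\kappa$, $\lambda\le\lambda_0$ and a sufficiently large constant $B$. As $N\to\infty$, the least $r$ with $\mathcal R_r\le N^{-\alpha_\infty}(\log N)^B$ is*
$$
(1+o(1))\frac{\log\log N}{\log(1/q)}.
$$

*Proof.* Put $r_0=\log\log N/\log(1/q)$. For $r=\lceil r_0\rceil+d$, we have $\alpha_\infty-\alpha_r\le\alpha_\infty/\log N$, and $C^r$ is bounded by a fixed power of $\log N$. So Theorem 2.1 gives the required risk.

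Now fix $h\in(0,1)$ and let $r\le(1-h)r_0$. Then $\alpha_\infty-\alpha_r\ge\gamma q^r/2\ge\gamma(\log N)^{h-1}/2$. Theorem 2.2 gives $N^{\alpha_\infty}\mathcal R_r\ge c^r\exp(\gamma(\log N)^h/2)$, which eventually exceeds every power of $\log N$. ∎

The following heuristic, which is not used in the proofs, explains (1.1). Suppose that the minimizer is known to accuracy $R$. Moving it by $R'$ requires changing the records of only a fraction $R'$ of the users. If the changed losses have kinks near an unknown point, then detecting the change costs a further factor $(R/R')^{d-1}$ in sample size. One round therefore gives $N(R')^2\approx(R/R')^{d-1}$, which produces the ratio $(d-1)/(d+1)$. In the last $m$ rounds, it is harder still to keep the fraction of changed users fixed.

## 3 Proof of Theorem 2.1

In each round, the server encloses a sublevel set of $F$ in an ellipsoid and asks new users about their losses on that ellipsoid. Sublevel sets of a nonsmooth function can be very elongated, so we keep track of all semi-axes.

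All ellipsoids are nondegenerate and centered at the origin. We denote the semi-axes of $K$ by $a_1(K)\ge\dots\ge a_d(K)$, and their vector by $a(K)$. If a translate of $K$ lies in $K'$, then $a_i(K)\le a_i(K')$ for all $i$. By John's theorem, the largest inscribed ellipsoid $c+K$ of a convex body $S$ satisfies $S\subseteq c+dK$.

For a continuous function $H$ on a convex body $\Theta$, let $H_K(\theta)$ be its mean over $\theta+K$. Call $(\theta,\theta',K)$ *admissible* if $\theta+K$ and $\theta'+K$ lie in $\Theta$ and $\theta-\theta'\in43dK$. Define
$$
\operatorname{osc}_K(H)=\sup\{|H_K(\theta)-H_K(\theta')|:(\theta,\theta',K)\text{ admissible}\},
$$
with $\sup\emptyset=0$. For positive nonincreasing vectors $R,a\in\mathbb R^d$, let
$$
V(R,a)=\max\Big\{R_1a_1,\ \max_{2\le l\le d-1}\frac{R_1\cdots R_l}{a_1\cdots a_{l-2}}\Big\}.
$$
Empty products equal one, and the inner maximum is absent when $d=2$.

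### 3.1 Private estimation of local averages

The next proposition uses a factorization mechanism in the sense of [9], with a variant of the randomizer of [7].

**Proposition 3.1.** *There is $C_0=C_0(d)\ge1$ with the following property. Put $\delta^2=C_0r^2(\log N)^3/N$ and assume $\delta<1$. Let $\Theta\subseteq\mathbb B^d$ be a convex body contained in a translate of $42dK_0$, where $a(K_0)=R$. Then a one-round $\varepsilon$-LDP protocol, using one bit from each of $\lfloor n/r\rfloor$ users, returns $\widehat F$ such that, with probability at least $1-N^{-r}$,*
$$
\operatorname{osc}_K(\widehat F-F)\le\beta(K):=\delta\,V(R,a(K))^{1/2}+\delta^2R_1\quad\text{for all ellipsoids }K. \tag{3.1}
$$

*Proof.* Extend each loss to a convex $1$-Lipschitz function on $\mathbb R^d$, and enclose $\Theta$ in a box $Q$ with sides $84dR_i$. Constant factors can be absorbed in $C_0$, so we rename the sides $R_i$ and choose orthonormal coordinates with $Q=\prod_i[0,R_i]$. Let $\varphi_k$, $k\in\mathbb N_0^d$, be the functions $\prod_i\cos(\pi k_i\theta_i/R_i)$, normalized in $L^2$ of the uniform probability measure on $Q$. Put
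$$
M=\lceil N\rceil,\qquad I=\{0,\dots,M\}^d\setminus\{0\},\qquad w_k=\sum_i k_i^3/R_i^2 .
$$

**Step 1: coefficients of convex functions.** Let $f$ be convex and $1$-Lipschitz on $Q$, with coefficients $f_k$. Fix all variables except $\theta_i=R_it$. The resulting function $g$ on $[0,1]$ has a monotone derivative bounded by $R_i$. Two integrations by parts give, for $j\ge1$,
$$
\Big|\int_0^1g(t)\sqrt2\cos(\pi jt)\,dt\Big|\le\frac{4\sqrt2R_i}{\pi^2j^2}\le\frac{R_i}{j^2}.
$$
By Bessel's inequality in the other variables, $\sum_{k:k_i=j}f_k^2\le R_i^2/j^4$. Hence
$$
\sum_{k\in I}w_kf_k^2\le L^2:=d(1+\log M). \tag{3.2}
$$

**Step 2: the messages.** A user with loss $f$ forms the vector $X\in\mathbb R^I$ with
$$
X_k=L^{-1}w_k^{1/2}f_k\prod_i\Big(1-\frac{k_i}{M+1}\Big).
$$
By (3.2), $\|X\|\le1$. Given her own public standard Gaussian vector $Z\in\mathbb R^I$, she sends a sign $\chi$ with mean $\tanh(\varepsilon/2)\|X\|\operatorname{sgn}\langle Z,X\rangle$. This is $\varepsilon$-LDP, and $Y=\sqrt{\pi/2}\,\chi Z/\tanh(\varepsilon/2)$ satisfies $\mathbb E[Y\mid X]=X$. The server computes the average $\bar Y$ and returns
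$$
\widehat F=L\sum_{k\in I}w_k^{-1/2}\bar Y_k\varphi_k .
$$

Up to an additive constant, $\mathbb E\widehat F$ is the Fejér mean of the even periodic extension of $F$. This extension is $1$-Lipschitz, so
$$
\operatorname{osc}_K(\mathbb E\widehat F-F)\lesssim R_1(\log N)/N. \tag{3.3}
$$
Since $|\langle Y,v\rangle|\lesssim|\langle Z,v\rangle|/\varepsilon$, the error $E=\bar Y-\mathbb E\bar Y$ is subgaussian:
$$
\mathbb P\big(|\langle E,v\rangle|>h\|v\|\big)\le2\exp(-ch^2N/r),\qquad v\in\mathbb R^I,\ h>0, \tag{3.4}
$$
with an absolute constant $c>0$.

**Step 3: the variance.** For an admissible triple, the random part of $\widehat F_K(\theta)-\widehat F_K(\theta')$ is $L\langle E,v\rangle$, where $v_k=w_k^{-1/2}[(\varphi_k)_K(\theta)-(\varphi_k)_K(\theta')]$. Write $a=a(K)$. We claim that
$$
\|v\|^2\lesssim V(R,a)\log N. \tag{3.5}
$$

For $s\in2^{\mathbb Z}$, let $I_s=\{k\in I:s/2<\max_ik_i/R_i\le s\}$. At most $O(d\log M)$ of these sets are nonempty. Fix a nonempty one, and let $j\ge1$ be the number of indices with $sR_i\ge1$. For $k\in I_s$ we have $k_i=0$ when $i>j$, and $w_k\ge R_js^3/8$.

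Let $U,U'$ be independent and uniform on $K$, and put $\psi(k)=\mathbb E\exp(\mathrm i\pi\sum_ik_iU_i/R_i)$. Expanding the cosines into exponentials and using $\|\theta-\theta'\|\lesssim a_1$, we get
$$
\sum_{k\in I_s}v_k^2\lesssim\frac{\min\{1,sa_1\}^2}{R_js^3}\sum_{k\in\mathbb Z^d,\ |k_i|\le sR_i}|\psi(k)|^2 .
$$
The last sum is at most $2^d\,\mathbb E\Phi(U-U')$, where $\Phi$ is the product over $i\le j$ of the Fejér kernels of order $\lceil2sR_i\rceil$ and period $2R_i$. Since $|U_i-U_i'|\le R_i$ for all $i$, and $sR_i<1$ for $i>j$,
$$
\Phi(U-U')\lesssim\prod_{i\le j}(sR_i)\prod_{i\le d}(1+s|U_i-U_i'|)^{-2}.
$$
Any cube of side $1/s$ contains $U$ with probability $\lesssim\prod_i\min\{1,(sa_i)^{-1}\}$. Summing over a grid of such cubes gives
$$
\sum_{k\in I_s}v_k^2\lesssim\min\{1,sa_1\}^2\,s^{j-3}R_1\cdots R_{j-1}\prod_{i\le d}\min\{1,(sa_i)^{-1}\}.
$$
For $j=1$ the right side is at most $a_1^2\lesssim R_1a_1$. For $j=2$ it is at most $R_1a_1$. For $j\ge3$ it is at most $R_1\cdots R_{j-1}/(a_1\cdots a_{j-3})$. This proves (3.5).

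**Step 4: uniformity.** After rescaling $Q$ to the unit cube, an admissible triple is described by $2d+d^2$ numbers in $[-1,1]$. The vector $v$ is Lipschitz in these numbers, with constant $\lesssim R_1M^{d+1}$. So the set of all such $v$ has a net of mesh $R_1N^{-d-1}$ and size $N^{O_d(1)}$.

Apply (3.4) to the net and to the coordinate vectors, with $h\asymp r\sqrt{(\log N)/N}$. With probability at least $1-N^{-r}$, we get $\|E\|\lesssim hN^{d/2}$, and then $|\langle E,v\rangle|\lesssim h(\|v\|+R_1/N)$ for every admissible triple. Together with (3.3) and (3.5), this gives (3.1) when $C_0$ is large. ∎

### 3.2 Localization

For a continuous convex function $G$ on $\Theta$, let $S_G(\Delta)=\{\theta\in\Theta:G(\theta)\le\min_\Theta G+\Delta\}$. Averages over one ellipsoid of the right shape determine such a set up to constant factors.

**Lemma 3.2.** *Let $F,G$ be continuous and convex on $\Theta$. Suppose that $c+3K\subseteq S_G(\Delta)\subseteq c+3dK$ and $\operatorname{osc}_K(F-G)\le\Delta$. Then*
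$$
c+2K\subseteq S_F(6\Delta),\qquad S_F(\Delta)\subseteq c+42dK .
$$

*Proof.* Add constants so that $\min G=0$ and $F_K(c)=G_K(c)$. For $\theta\in c+2K$, Jensen's inequality gives $F(\theta)\le F_K(\theta)\le G_K(\theta)+\Delta\le2\Delta$.

Let $\theta\in\Theta\cap(c+43dK)$ and $\theta'=(\theta+c)/2$. Each point of $\theta'+K$ is the midpoint of $\theta$ and a point of $c+2K$. So $\theta'+K\subseteq\Theta$, and
$$
0\le G(\theta')\le G_K(\theta')\le F_K(\theta')+\Delta\le F(\theta)/2+2\Delta. \tag{3.6}
$$
If also $F(\theta)\le3\Delta$, then $G(\theta')\le4\Delta$. For a minimizer $\theta_G$ of $G$, both $\theta_G$ and $(3\theta_G+\theta')/4$ then lie in $S_G(\Delta)\subseteq c+3dK$. It follows that $\theta'\in c+21dK$ and $\theta\in c+42dK$.

The set $\{\theta\in\Theta:F(\theta)\le3\Delta\}$ is convex and contains $c$, so all of it lies in $c+42dK$. It contains $S_F(\Delta)$ because $\min F\le2\Delta$. Finally, (3.6) at a minimizer of $F$ gives $\min F\ge-4\Delta$, which proves the first inclusion. ∎

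### 3.3 A recursion inequality

The next lemma shows that elongated sublevel sets cannot slow the protocol below the rate (2.3). In the application, $\alpha_\infty-g_t$ is the exponent reached after $t$ rounds, and $u_{i,t}$ measures the slope of $F$ along the $i$-th axis. Put $D=d-1$.

**Lemma 3.3.** *Let $g_t$ and $u_{1,t}\le\dots\le u_{D,t}$, $0\le t\le r$, be real numbers with $g_0=\alpha_\infty$ and $u_{i,0}=1/2$. Suppose that, for every $t\ge1$,*

*(a) $u_{i,t}\le u_{i,t-1}$ and $y_{i,t}:=(g_{t-1}-u_{i,t-1})-(g_t-u_{i,t})\ge0$ for all $i$;*

*(b) $g_t\le(1+\gamma)u_{1,t}$;*

*(c) $y_{1,t}\ge2u_{1,t}$, or $\sum_{i\le l}y_{i,t}\ge u_{l-1,t}+u_{l,t}$ for some $2\le l\le D$.*

*Then $g_r\le\alpha_\infty-\alpha_r$. Moreover, $\alpha_r\le r/D$.*

*Proof.* **Step 1: a potential.** Put $\mu_0=2/(\gamma D)$, so that $q=1/(1+\mu_0)$. Let $\tau:(0,\infty)\to\mathbb R$ interpolate linearly the values $\tau(q^k\gamma/2)=k$, $k\in\mathbb N_0$, and have slope $-D$ on $[\gamma/2,\infty)$. This function is convex and strictly decreasing. The difference $\tau(a)-\tau(a/q)$ equals one for $a\le\gamma/2$ and is at least one otherwise. By concavity in $\mu$,
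$$
\tau(a)-\tau((1+\mu)a)\ge\mu/\mu_0=D\gamma\mu/2,\qquad0\le\mu\le\mu_0. \tag{3.7}
$$
We have $\tau(\alpha_\infty-m/D)=m-D/2$, and $\alpha_\infty-m/D\le\gamma/(2q)$ when $r>m$. Hence
$$
\tau(\alpha_\infty-\alpha_r)=r-D/2. \tag{3.8}
$$
Convexity gives $\tau(a)\ge-D(a-\gamma/2)$, and with (3.8) this yields $\alpha_r\le r/D$.

For $g,u>0$, define
$$
\Psi(g,u)=\min_{0<a\le g}\Big\{\tau(a)-\frac{D(g-a)}{2u}\Big\}.
$$
Then $\Psi(g,u)\le\tau(g)$ and $\Psi(\alpha_\infty,1/2)\ge-D/2$. By (3.7), every minimizer satisfies $a\ge\min\{g,\gamma u\}$.

We may assume $g_r>0$. Then all $g_t$ and $u_{i,t}$ are positive, by (a) and (b). It suffices to show that $\sum_i\Psi(g_t,u_{i,t})$ increases by at least $D$ at each step. Indeed, this gives $\tau(g_r)\ge r-D/2$, and (3.8) finishes the proof.

**Step 2: a consequence of (c).** Fix $t$, drop it from the notation, and put $x_i=y_i/u_i$. We claim that
$$
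\textstyle\sum_{i\le D}x_i\ge2. \tag{3.9}
$$
This is clear under the first alternative in (c). Under the second, note that $y_i-u_i=g_{t-1}-g_t-u_{i,t-1}$ is nonincreasing in $i$. So if $y_l\ge u_l$, then $x_{l-1},x_l\ge1$. If $y_l<u_l$, then
$$
\sum_{i\le l}x_i-2=\sum_{i\le l-2}\frac{y_i}{u_i}+\frac{y_{l-1}-u_{l-1}}{u_{l-1}}+\frac{y_l-u_l}{u_l}\ge\frac{\sum_{i\le l}y_i-u_{l-1}-u_l}{u_{l-1}}\ge0 .
$$

**Step 3: the increment of one coordinate.** Write $g_{t-1}=(1+\sigma)g_t$ and $\bar\mu=\min\{\sigma,\mu_0\}$. Let $h=1$ if $\sigma\le\mu_0$, and $h=(1+\sigma+\gamma(\sigma-\mu_0))^{-1}$ otherwise. These numbers do not depend on $i$. We will show that
$$
J_i:=\frac2D\big[\Psi(g_t,u_{i,t})-\Psi(g_{t-1},u_{i,t-1})\big]\ge\gamma\bar\mu+h(x_i-\gamma\bar\mu). \tag{3.10}
$$
Since either $h=1$ or $\gamma\bar\mu=2/D$, (3.9) and (3.10) give $\sum_iJ_i\ge2$, as required.

Fix $i$, and write $u_{i,t-1}=(1+\nu)u_{i,t}$ and $p=g_t/u_{i,t}$. Then $x_i=\sigma p-\nu$. Put $e=x_i-\gamma\bar\mu$ and $b=1+\gamma-p\ge0$. Let $a$ attain the minimum in $\Psi(g_t,u_{i,t})$, and set $\xi=(g_t-a)/u_{i,t}$, so that $0\le\xi\le(p-\gamma)_+$. For $0\le\mu\le\bar\mu$, the point $(1+\mu)a$ is feasible at time $t-1$. By (3.7),
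$$
J_i\ge\gamma\mu+\frac{(\sigma-\mu)p-\xi(\nu-\mu)}{1+\nu}. \tag{3.11}
$$

*Case I: $\nu\le\bar\mu$.* The choice $\mu=\bar\mu$ gives $J_i\ge\gamma\bar\mu$. Condition (b) at time $t-1$, which also holds at time zero, gives $(1+\sigma)p/(1+\nu)\le1+\gamma$. So the choice $\mu=\nu$ gives
$$
J_i\ge\gamma\nu+\sigma p-\nu\,\frac{(1+\sigma)p}{1+\nu}\ge x_i .
$$
Thus $J_i\ge\gamma\bar\mu+e_+$, which implies (3.10).

*Case II: $\nu>\bar\mu$.* Take $\mu=\bar\mu$, and let $W$ be the numerator in (3.11). We need $W\ge he(1+\nu)$. If $p\le\gamma$, then $\xi=0$ and $W=(\sigma-\bar\mu)p\ge e_+$. If $p>\gamma$, then $\xi\le p-\gamma$ gives $W\ge e+b\nu$. In both situations, $W\ge e$.

If $\sigma\le\mu_0$, then $e\le\sigma-\nu<0$, so $W\ge e\ge e(1+\nu)$.

If $\sigma>\mu_0$, we use the identity $1+\nu=1/h-\sigma b-e$. For $e\ge0$, it gives $he(1+\nu)\le e\le W$. For $e<0$ and $p\le\gamma$, it is enough that $W\ge0$. For $e<0$ and $p>\gamma$, we have $|e|=\gamma\mu_0-\sigma p+\nu\le\nu$ and $h\sigma\le1$, so
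$$
he(1+\nu)=e+h\sigma b|e|-he^2\le e+b\nu\le W .
$$
This proves (3.10). ∎

### 3.4 The protocol

*Proof of Theorem 2.1.* Let $\delta$ be as in Proposition 3.1. If $\delta\ge1$, any output satisfies the bound, so assume $\delta<1$. Form $r$ disjoint groups of $\lfloor n/r\rfloor$ users. Start with $\Theta_0=\mathbb B^d$, $c_0=0$, $K_0=\mathbb B^d/3$ and $\Delta_0=1$. Round $t$ is a localization step in the spirit of [16].

1. Apply Proposition 3.1 to $\Theta_{t-1}$, $K_{t-1}$ and the $t$-th group. This gives $\widehat F$ and the bound $\beta_t$.
2. Fix a sequence that is uniformly dense among convex $1$-Lipschitz functions on $\mathbb B^d$. Take its first member $G$ with $\operatorname{osc}_K(\widehat F-G)\le2\beta_t(K)$ for all $K$. If there is none, stop and output $c_{t-1}$.
3. Let $c(\Delta)+3K(\Delta)$ be the largest ellipsoid inscribed in $S_G(\Delta)\subseteq\Theta_{t-1}$. Let $\Delta_t$ be the least $\Delta\in2^{\mathbb Z}$ with $3\beta_t(K(\Delta))\le\Delta$.
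4. Set $c_t=c(\Delta_t)$, $K_t=K(\Delta_t)$ and $\Theta_t=\Theta_{t-1}\cap(c_t+42dK_t)$.

The output is $c_r$. The number $\Delta_t$ exists because $\beta_t$ is bounded away from zero and $K(\Delta)$ is constant for large $\Delta$. Each user speaks at most once, so the protocol is $\varepsilon$-LDP.

With probability at least $1-rN^{-r}$, (3.1) holds in all rounds, and we work on this event. Then $G$ exists and $\operatorname{osc}_{K_t}(F-G)\le\Delta_t$. By Lemma 3.2 and induction,
$$
\theta^*\in\Theta_t,\qquad c_t+2K_t\subseteq\Theta_t,\qquad F\le F(\theta^*)+6\Delta_t\ \text{ on }c_t+2K_t. \tag{3.12}
$$

Put $\bar a_{i,t}=3a_i(K_t)$, so that $\bar a_{i,0}=1$. Since $c_t+3K_t\subseteq\Theta_{t-1}$, we have $\bar a_{i,t}\lesssim\bar a_{i,t-1}$. Now shrink $c_{t-1}+2K_{t-1}$ towards $\theta^*$ by the factor $\min\{1,\Delta_t/(6\Delta_{t-1})\}$. By (3.12), the result lies in $S_F(\Delta_t)\subseteq c_t+42dK_t$. Hence
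$$
\bar a_{i,t}\gtrsim\min\{1,\Delta_t/\Delta_{t-1}\}\,\bar a_{i,t-1}. \tag{3.13}
$$

The set $S_G(\Delta_t/2)$ lies in $S_G(\Delta_t)$ and contains a half-size copy of it. So $K(\Delta_t/2)$ and $K_t$ have comparable semi-axes, and the minimality of $\Delta_t$ gives $\Delta_t\asymp\beta_t(K_t)$. In particular $\Delta_t\gtrsim\delta\bar a_{1,t}$, which is also true for $t=0$.

If $\Delta_t\ge\Delta_{t-1}$, then (3.13) gives $\bar a_{i,t}\asymp\bar a_{i,t-1}$, and so $\Delta_t\lesssim\delta\bar a_{1,t-1}\lesssim\Delta_{t-1}$. Thus $\Delta_t\lesssim\Delta_{t-1}$ always. Altogether, for some $C_1=C_1(d)\ge1$,
$$
\bar a_{i,t}\le C_1\bar a_{i,t-1},\qquad\frac{\Delta_t}{\bar a_{i,t}}\le C_1\frac{\Delta_{t-1}}{\bar a_{i,t-1}},\qquad\Delta_t\le C_1\max\{\delta V(\bar a_{t-1},\bar a_t)^{1/2},\ \delta^2\bar a_{1,t-1}\}.
$$
Also, (2.2) and (3.12) give $\lambda(2\bar a_{1,t}/3)^\kappa\le6\Delta_t$.

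To remove the constants, choose $C_2\ge C_1$ with $C_2^{\kappa-1}\ge C_1\max\{1,6(3/2)^\kappa/\lambda\}$. Set $a_{i,t}=C_2^{-t}\bar a_{i,t}$ and $\Delta_t'=(C_1C_2)^{-t}\Delta_t$. Then $a_{i,t}$ and $\Delta_t'/a_{i,t}$ start at one and are nonincreasing in $t$, and $a_{1,t}^\kappa\le\Delta'_t$. Since $V$ is homogeneous of degree two and increasing in its first argument,
$$
\Delta_t'\le\max\{\delta V(a_{t-1},a_t)^{1/2},\ \delta^2a_{1,t-1}\}.
$$
If the second term is the larger one, we multiply this inequality by $\Delta_t'\le a_{1,t}$. In either case,
$$
(\Delta_t')^2\le\delta^2V(a_{t-1},a_t). \tag{3.14}
$$

Let $\operatorname{Log}$ denote the logarithm to base $\delta^{-2}$, and put
$$
g_t=\alpha_\infty+\operatorname{Log}\Delta_t',\qquad u_{i,t}=\tfrac12+\operatorname{Log}(\Delta_t'/a_{i,t}).
$$
Then $y_{i,t}=\operatorname{Log}(a_{i,t-1}/a_{i,t})$. In Lemma 3.3, condition (a) is the monotonicity above, (b) is $a_{1,t}^\kappa\le\Delta_t'$, and (c) is (3.14). Therefore $\Delta_r'\le\delta^{2\alpha_r}$. By (3.12),
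$$
\mathbb EF(\widehat\theta)-F(\theta^*)\le6(C_1C_2)^r\delta^{2\alpha_r}+2rN^{-r}.
$$
Since $\alpha_r\le\min\{r,\alpha_\infty\}$, the theorem follows. ∎

## 4 Proof of Theorem 2.2

We place the minimizer in a chain of $r$ nested balls, so that a protocol can discover only one new ball per round. Nested constructions are used for oracle lower bounds in [8], and the obstruction resembles pointer chasing [12]. Here the inner balls must be hidden from every bounded function of a record.

### 4.1 Hiding a distribution

The first tool is moment matching, as in the lower bounds of [3, 5].

**Lemma 4.1.** *Let $U$ be the uniform law on $\{\pm1,\dots,\pm d\}$. There are $\zeta=\zeta(d)\in(0,1)$ and a Markov kernel $T$ from $[-1,1]$ to $[-d,d]$ such that, for every probability measure $\rho$ on $[-1,1]$:*

1. *$T\rho$ and $U$ have the same moments of order less than $d$;*
2. *$\int|v-b|\,d(T\rho)(b)-\zeta\int|v-b|\,d\rho(b)$ is constant for $v\in[-1,1]$.*

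*Proof.* Let $L_1,\dots,L_d$ be the Lagrange polynomials for the nodes $1,\dots,d$, and let $B\ge1$ bound their absolute values on $[-1,1]$. Put $\zeta=1/(2dB)$ and, with $\delta_b$ denoting a point mass,
$$
T\delta_b=\zeta\Big[\delta_b+\sum_{j=1}^d\big(B-\tfrac12L_j(b)\big)\delta_j+\sum_{j=1}^d\big(B-\tfrac12L_j(-b)\big)\delta_{-j}\Big].
$$
Since $\sum_jL_j=1$, this is a probability measure and the two sums have equal mass. The equal masses give (2). Lagrange interpolation gives (1). ∎

Let $\omega$ be uniform on the cap $\{\omega\in\mathbb R^d:\|\omega\|=1,\ \omega_1\ge1/2\}$. The second tool is the smoothing property of the Radon transform [15]. The same spectral decay of integrals of ridge functions is inverted in [2, 14, 22] to bound the weights of shallow neural networks.

**Lemma 4.2.** *Let $\nu_\omega$ be a measurable family of signed measures on $[-d,d]$, of total variation at most two, that annihilate polynomials of degree less than $d$. Let $f(\omega,b)$ be bounded and measurable, and vanish for $|b|>1$. For $\eta>0$, put*
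$$
\Phi(z)=\mathbb E_\omega\int f(\omega,\langle\omega,z\rangle+\eta\xi)\,d\nu_\omega(\xi).
$$
*Then $\int_{\mathbb R^d}\Phi(z)^2dz\lesssim\eta^{d-1}\|f\|_\infty^2$.*

*Proof.* By Taylor's formula, $|\widehat\nu_\omega(s)|\lesssim\min\{1,|s|^d\}\le|s|^{(d-1)/2}$. Let $\psi\in C_c^\infty(\mathbb R^d)$. The image of $\psi(z)dz$ under $z\mapsto\langle\omega,z\rangle$ has Fourier transform $s\mapsto\widehat\psi(s\omega)$. Plancherel's theorem on the line and the Cauchy–Schwarz inequality give
$$
\Big|\int\Phi\psi\Big|\lesssim\mathbb E_\omega\int|\widehat f(\omega,s)|\,|\eta s|^{\frac{d-1}2}|\widehat\psi(s\omega)|\,ds\lesssim\eta^{\frac{d-1}2}\|f\|_\infty\Big(\mathbb E_\omega\int|\widehat\psi(s\omega)|^2|s|^{d-1}ds\Big)^{1/2}.
$$
In polar coordinates, the last factor is $\lesssim\|\psi\|_{L^2}$. The claim follows by duality. ∎

### 4.2 The hard distributions

Let $\sigma_0\in(0,1]$ be the smallest eigenvalue of $\Sigma=\mathbb E\,\omega\omega^\intercal$. Then $\mathbb E|\langle\omega,v\rangle|\ge\sigma_0\|v\|$ for all $v$. For use in Section 5, we include a ridge parameter $\varrho$. We allow $0\le\varrho\le\sigma_0$ when $\kappa=2$, and set $\varrho=0$ otherwise.

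Let $k=r-m$ and $v_t=q^{\min\{t,k\}}$. For a small constant $c_*=c_*(d,\kappa)$ and $1\le t\le r$, put
$$
\eta_t=c_*N^{-v_t/(d-1)},\qquad p_t=\tfrac14N^{-(v_{t-1}-v_t)/2}.
$$
The number $(v_{t-1}-v_t)/2$ equals $(\kappa-1)v_t/(d-1)$ for $t\le k$, and zero afterwards. Hence $p_t\ge\frac14(\eta_t/c_*)^{\kappa-1}$. For small $c_*$, we therefore have
$$
\eta_t\le1/(4d),\qquad\zeta p_t\ge(10/\sigma_0)^\kappa\eta_t^{\kappa-1}. \tag{4.1}
$$
Telescoping the exponents gives
$$
(p_1\cdots p_t)^2\eta_t^{d-1}=\frac{c_*^{d-1}}{16^tN},\qquad H:=\prod_{t=1}^r\zeta p_t\eta_t=\Big(\frac{\zeta c_*}4\Big)^rN^{-\alpha_r}. \tag{4.2}
$$
Set $\varrho_1=\varrho$ and $\varrho_{t+1}=\varrho_t\eta_t/(\zeta p_t)$. By (4.1), $\varrho_t\le\sigma_0$ for all $t$.

Fix $z=(z_1,\dots,z_r)\in(\mathbb B^d/4)^r$ and $s\in\{\pm1\}$. We define laws $P_{r+1},\dots,P_1$ of $(\omega,b)$, all with the same marginal for $\omega$. Under $P_{r+1}$, let $b=s\omega_1/4$. Under $P_t$, draw $b$ given $\omega$ as follows.

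- With probability $1/2$, let $b\in\{\pm1\}$ have mean $2\varrho_t\langle\omega,\Sigma^{-1}z_t\rangle$.
- With probability $1/2-p_t$, let $b=\langle\omega,z_t\rangle\pm\max\{\eta_t,\xi_0\}$. The sign is uniform, and $\xi_0$ is independent with $\mathbb P(\xi_0\le h)=(2h)^{\kappa-1}$ for $h\in[0,1/2]$.
- With probability $p_t$, let $b=\langle\omega,z_t\rangle+\eta_t\xi$, where $\xi\sim TP_{t+1}(\cdot\mid\omega)$.

In all cases $|b|\le1$. The first component recenters the ridge term, the second provides growth, and the third hides the next level. The data distribution is $P=P_1$. Define
$$
F_t(\theta)=\mathbb E_{P_t}|\langle\omega,\theta\rangle-b|+\tfrac{\varrho_t}2\|\theta\|^2,\qquad\theta\in\mathbb B^d .
$$

**Proposition 4.3.** *The function $F_1$ satisfies (2.2) with $\lambda_0=\frac14(\sigma_0/4)^\kappa$. For each $z$, the two sets*
$$
E_{z,s}=\{\theta\in\mathbb B^d:F_1(\theta)<\min F_1+\sigma_0H/8\},\qquad s=\pm1,
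$$
*are disjoint and lie in $\mathbb B^d/2$.*

*Proof.* The first component of $P_t$ contributes $1/2-\varrho_t\langle z_t,\theta\rangle$ to $F_t$. So, with $v=\theta-z_t$,
$$
F_t(\theta)=\text{const}+\tfrac{\varrho_t}2\|v\|^2+p_t\,\mathbb E|\langle\omega,v\rangle-\eta_t\xi|+(\tfrac12-p_t)\,\mathbb E\big(|\langle\omega,v\rangle|-\max\{\eta_t,\xi_0\}\big)_+ . \tag{4.3}
$$
The last term vanishes for $\|v\|\le\eta_t$. By Lemma 4.1(2),
$$
F_t(z_t+\eta_t\theta')=\text{const}+\zeta p_t\eta_tF_{t+1}(\theta'),\qquad\theta'\in\mathbb B^d. \tag{4.4}
$$
At the last level, $\varrho_{r+1}\le\sigma_0$ gives
$$
F_{r+1}(\theta)-F_{r+1}(se_1/4)\ge\tfrac{\sigma_0}2\|\theta-se_1/4\|. \tag{4.5}
$$

We show by downward induction that $F_t$ has a minimizer $\theta_t^*\in\mathbb B^d/2$ and satisfies (2.2) with $\lambda_0$. For $t=r+1$, this follows from (4.5). Given the claim for $t+1$, (4.4) and convexity show that $\theta_t^*=z_t+\eta_t\theta^*_{t+1}$ minimizes $F_t$.

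Suppose first that $\|v\|\le4\eta_t/\sigma_0$. Then the point $\theta_t^*+(\sigma_0/10)(\theta-\theta_t^*)$ lies in $z_t+\eta_t\mathbb B^d$. By convexity, (4.4) and (4.1),
$$
F_t(\theta)-F_t(\theta_t^*)\ge\zeta p_t\eta_t\lambda_0\Big(\frac{\sigma_0\|\theta-\theta_t^*\|}{10\eta_t}\Big)^\kappa\ge\lambda_0\|\theta-\theta^*_t\|^\kappa .
$$

Suppose next that $\|v\|>4\eta_t/\sigma_0$. Without its last term, (4.3) is a convex function that agrees with $F_t$ near $\theta^*_t$, so it is minimized there. By Jensen's inequality in $\omega$, the last term is at least
$$
\frac14\cdot\frac{\sigma_0\|v\|}2\,\mathbb P\Big(\xi_0\le\frac{\sigma_0\|v\|}4\Big)=\frac14\Big(\frac{\sigma_0\|v\|}2\Big)^\kappa\ge\lambda_0\|\theta-\theta^*_t\|^\kappa ,
$$
where we used $\|\theta-\theta_t^*\|\le2\|v\|$. This completes the induction.

Iterating (4.4), we find a ball in $\mathbb B^d/2$, depending only on $z$, on which $F_1$ is a rescaled copy of $HF_{r+1}$ plus a constant. By (4.5) and convexity, $E_{z,s}$ lies in the image of the open ball of radius $1/4$ around $se_1/4$. These two images are disjoint. ∎

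### 4.3 Indistinguishability

**Proposition 4.4.** *If $c_*$ is small enough, then for every $r$-round $\varepsilon$-LDP protocol there is $z$ such that the laws of the transcript for $s=1$ and $s=-1$ are within total variation distance $1/2$. The public coins are counted as part of the transcript.*

*Proof.* Let $z_1,\dots,z_r$ be independent and uniform on $\mathbb B^d/4$. Define $P^{(t)}$ like $P$, but with $TP_{t+1}(\cdot\mid\omega)$ replaced by $U$ at level $t$. Then $P^{(t)}$ depends only on $z_1,\dots,z_t$.

Let $f$ be a bounded function of a record that does not depend on $z_t$. At level $j<t$, the next level enters with weight $p_j$ through a Markov kernel that preserves $\omega$ and depends only on $z_j$. Hence
$$
(P-P^{(t)})f=p_1\cdots p_t\,\mathbb E_\omega\int\widetilde f(\omega,\langle\omega,z_t\rangle+\eta_t\xi)\,d\nu_\omega(\xi),\qquad\nu_\omega=TP_{t+1}(\cdot\mid\omega)-U.
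$$
Here $\|\widetilde f\|_\infty\le\|f\|_\infty$, we extend $\widetilde f$ by zero to $|b|>1$, and neither $\widetilde f$ nor $\nu_\omega$ depends on $z_t$. Lemmas 4.1 and 4.2 and (4.2) give
$$
\mathbb E_{z_t}\big((P-P^{(t)})f\big)^2\lesssim\frac{c_*^{d-1}}{16^tN}\|f\|_\infty^2. \tag{4.6}
$$

Condition on the transcript of the first $t-1$ rounds. Its likelihood is a product over users, so the messages of round $t$ are conditionally independent. Consider one user. Let $\Lambda(x)$ be her likelihood so far, and let $\Lambda_y(x)$ be her likelihood after a further message $y$. Fix a reference record $x_0$ and write
$$
\Lambda=\Lambda(x_0)(1+f),\qquad\Lambda_y=\Lambda_y(x_0)(1+f_y),\qquad Q_0(y)=\Lambda_y(x_0)/\Lambda(x_0).
$$
Messages with $Q_0(y)=0$ never occur and are discarded. By (2.1), $1+f$ and $1+f_y$ take values in $[e^{-\varepsilon},e^\varepsilon]$. If the records have law $P'$, her next message has law
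$$
Q_{P'}(y)=Q_0(y)\,\frac{1+P'f_y}{1+P'f}.
$$
Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence, we get
$$
\mathrm{KL}(Q_{P^{(t)}}\,\|\,Q_P)\lesssim\big((P-P^{(t)})f\big)^2+\sum_yQ_0(y)\big((P-P^{(t)})f_y\big)^2. \tag{4.7}
$$

Define an auxiliary transcript by drawing the messages of round $t$ independently from the laws $Q_{P^{(t)}}$. Its law $\mathsf A_z$ does not depend on $s$. Its first $t-1$ rounds depend only on $z_1,\dots,z_{t-1}$. So $z_t$ is still uniform given those rounds and the other $z_j$, and (4.6) applies to each term of (4.7), with $\|f\|_\infty,\|f_y\|_\infty\le2\varepsilon$.

Let $\mathsf T_{z,s}$ be the law of the true transcript. The chain rule gives, for each $s$,
$$
\mathbb E_z\,\mathrm{KL}(\mathsf A_z\,\|\,\mathsf T_{z,s})\lesssim n\varepsilon^2\sum_{t=1}^r\frac{c_*^{d-1}}{16^tN}\le c_*^{d-1}.
$$
For small $c_*$, the left side is at most $1/8$. By Pinsker's inequality, $\mathbb E_z\mathrm{TV}(\mathsf A_z,\mathsf T_{z,s})\le1/4$ for both signs. The triangle inequality finishes the proof. ∎

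*Proof of Theorem 2.2.* Take $\varrho=0$, so that $F=F_1$ and $P\in\mathcal P(\kappa,\lambda_0)$. Choose $z$ as in Proposition 4.4. The sets $E_{z,\pm1}$ are disjoint, so for one of the two signs $\widehat\theta\notin E_{z,s}$ with probability at least $1/4$. The expected excess risk is then at least $\sigma_0H/32$, and (4.2) gives the result. ∎

**Remark 4.5.** The construction also works with $k=r$; only the value of $H$ changes. The two minimizers are then $\frac12\prod_t\eta_t$ apart. So the worst-case parameter error $\mathbb E\|\widehat\theta-\theta^*\|$ is at least $c^rN^{-\gamma(1-q^r)/2}$. For $\kappa=2$, no bounded number of rounds gives $\sqrt N$-consistent median regression uniformly over $\mathcal P(2,\lambda_0)$.

## 5 Support vector machines

We now consider the soft-margin SVM. A record is a pair $(x,y)\in\mathbb B^d\times\{\pm1\}$, and the objective is
$$
\mathcal L(\vartheta)=\mathbb E\,(1-y\langle x,\vartheta\rangle)_++\tfrac\lambda2\|\vartheta\|^2,\qquad\vartheta\in\mathbb R^d .
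$$
Let $\mathcal R_r^{\rm SVM}$ be the minimax value of $\mathbb E\mathcal L(\widehat\vartheta)-\min\mathcal L$, over $r$-round $\varepsilon$-LDP protocols and all distributions.

**Theorem 5.1.** *Let $0<\lambda\le\sigma_0/100$, with $\sigma_0=\sigma_0(d)$ from Section 4.2, and let $\alpha_r$ be given by (1.1). There are $c,C>0$, depending only on $d,\lambda$, such that for all $r\ge1$,*
$$
c^rN^{-\alpha_r}\le\mathcal R_r^{\rm SVM}\le C^r\Big(\frac{\log^3N}N\Big)^{\alpha_r}.
$$
*In particular, Corollary 2.3 holds for $\mathcal R_r^{\rm SVM}$ with $\alpha_\infty=1$ and $q=(d-1)/(d+1)$.*

*Proof.* The minimizer has norm at most $\sqrt{2/\lambda}$. On the ball of this radius, the regularized loss is Lipschitz and strongly convex. After rescaling, Theorem 2.1 with $\kappa=2$ gives the upper bound.

For the lower bound, use Section 4.2 with $\kappa=2$ and $\varrho=100\lambda$. A user with record $(\omega,b)$ sets $h=4\omega_1+b\in[1,5]$, draws a uniform label $y$, and defines $x$ by
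$$
yx=\begin{cases}\omega/h&\text{with probability }h/50,\\ 8\lambda e_1-\omega/50&\text{with probability }1/2,\\0&\text{otherwise.}\end{cases}
$$
Let $\vartheta=4e_1+\theta$ with $\|\theta\|\le1$. The first case contributes
$$
\frac{(b-\langle\omega,\theta\rangle)_+}{50}=\frac{|\langle\omega,\theta\rangle-b|+b-\langle\omega,\theta\rangle}{100}
$$
to the expected hinge loss. In the second case $\|x\|\le1/10$, so the hinge loss is affine, and the contribution is $\langle\omega,\theta\rangle/100-4\lambda\theta_1$ plus a constant. The regularizer is $\frac\lambda2\|\theta\|^2+4\lambda\theta_1$ plus a constant. The linear terms cancel, and
$$
\mathcal L(4e_1+\theta)=\text{const}+F_1(\theta)/100,\qquad\theta\in\mathbb B^d .
$$
By Proposition 4.3 and convexity, $\mathcal L-\min\mathcal L\ge\sigma_0H/800$ everywhere outside $4e_1+E_{z,s}$.

Running an SVM protocol on the transformed records is an $r$-round $\varepsilon$-LDP protocol for the original ones, because (2.1) is preserved under mixtures. Proposition 4.4 now gives $\mathcal R_r^{\rm SVM}\ge\sigma_0H/3200$, and (4.2) completes the proof. ∎

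Some upper bound on $\lambda$ is necessary. For $\lambda\ge1$, the minimizer is $\mathbb E[yx]/\lambda$, and one round of private mean estimation gives the rate $1/N$.

## 6 Conclusion

We have determined the optimal exponent of locally private convex optimization under strong convexity, and under growth conditions of every order, for every fixed $d\ge2$ and every number of rounds. Each additional round strictly improves the exponent, and reaching the sequential rate up to logarithms takes a doubly logarithmic number of rounds. Both conclusions apply to support vector machines.

Several questions remain. First, our bounds differ by logarithmic factors, and their constants depend on $d$, so they do not address the high-dimensional regime of [3]. Second, we have not given an efficient implementation of the server's search for a convex function in Section 3.4. Finally, Remark 4.5 gives only a lower bound for the parameter error, and we have not determined its exact exponent for fixed $r$.
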